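# No Borel Criterion for Transport Maps between Triples of Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transport problem for vector measures, a single map has to push each of $n$ given measures onto its own target. Blackwell's theorem decides whether a transport plan exists through a family of integral inequalities. For transport maps between non-atomic measures, Gover found a necessary and sufficient condition, sequential domination, which quantifies over infinite sequences of partitions.

Here I prove that for $n\ge3$ no Borel condition can replace it. For every analytic set $A\subset[0,1]$, I construct a triple $\mu$ of $C^\infty$ probability densities on $[0,1]$ and a line segment $\nu^t$ of such triples, so that a plan from $\mu$ to $\nu^t$ exists for every $t$, while a map exists exactly for $t\in A$. The densities are allowed to vanish. Only analytic sets can arise in this way.

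The number three is sharp: for two non-atomic source measures I give an explicit Borel criterion. The construction also shows that in the scalar problem, with smooth densities and a suitable smooth cost, the existence of an *optimal* map along a segment of targets can follow any prescribed analytic set.

## Conventions

- All maps and measures are Borel. $\mathcal P$ is the space of probability measures on $[0,1]$ with the weak* topology.
- A vector measure is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of finite measures. It is non-atomic if all its components are. We write $|\mu|=\sum_i\mu_i$ when the components are non-negative.
- $\mathcal T(\mu,\nu)$ is the set of maps $T$ with $T_\#\mu_i=\nu_i$ for all $i$.
- $\mu\succ\nu$ means that one Markov kernel sends $\mu_i$ to $\nu_i$ for all $i$.
- A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Continuous images of Borel sets are analytic, and there are analytic subsets of $[0,1]$ that are not Borel (Section 14 in [13]).
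- An analytic set is *complete analytic* if every analytic subset of the Cantor set is a continuous preimage of it. Such a set is not Borel.
- $\operatorname{dist}(t,\emptyset)=\infty$.

## 1 Introduction

### 1.1 Transport plans and transport maps

A non-atomic probability measure on $[0,1]$ can be mapped onto any other probability measure. For vector measures, even the existence of a transport plan, that is, the relation $\mu\succ\nu$, is a restriction. By Blackwell's theorem [3], for $\mu,\nu\in\mathcal P^n$ it holds iff

$$\int g\Big(\frac{d\mu}{d|\mu|}\Big)\,d|\mu|\ \ge\ \int g\Big(\frac{d\nu}{d|\nu|}\Big)\,d|\nu|$$

for every convex $g:\mathbb R^n\to\mathbb R$. Countably many functions $g$ suffice. The question of this work is whether $\mathcal T(\mu,\nu)\neq\emptyset$ can be tested in any comparable way.

### 1.2 Known conditions for the existence of a map

Let $\mu$ be non-atomic and let $\mu\succ\nu$. A map is known to exist in the following cases.

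- The target is finite, by Dvoretzky, Wald and Wolfowitz [5], or countable, by Edwards [6]. For optimal maps in these settings see [21], Theorem 3.62 in [10], and [7].
- There is a random variable with a non-atomic law that is independent of $d\mu/d|\mu|$. See Shen, Shen, Wang and Wang [18], and Proposition 1 in [20].
- $n=2$ and $d\nu/d|\nu|$ is injective. This is a reformulation of Theorem 3.1 in Nutz, Wang and Zhang [16].

Gover [10] treats general targets. He says that $\mu$ *sequentially dominates* $\nu$ if every refining sequence of finite partitions of the target space can be copied by a refining sequence of partitions of the source space, with the same inclusions and the same vector masses.

**Theorem 1.1.** (Theorem 3.81 in [10], in finite dimension) *For non-atomic $\mu,\nu\in\mathcal P^n$, $\mathcal T(\mu,\nu)\ne\emptyset$ iff $\mu$ sequentially dominates $\nu$.*

Gover points out that this condition can be difficult to check, and he proposes a simpler sufficient one, strong domination. One would like a condition that is both simple and exact.

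### 1.3 Results

The main result, Theorem 2.1, rules this out for $n\ge3$. The set of targets that can be reached from $\mu$ by plans is convex. I show that the set of targets that can be reached by maps may meet a line segment in an *arbitrary analytic set*, even for triples of smooth (possibly vanishing) densities on an interval.

Consequently the existence of a map is a complete analytic property (Corollary 2.2). It is not equivalent to any countable logical combination of inequalities between Borel functionals of $(\mu,\nu)$, however these functionals are built from integrals, Radon–Nikodym derivatives, disintegrations and limits.

For $n=2$ and a non-atomic source, Theorem 3.2 gives an exact criterion which is Borel, so three measures are needed. For optimal maps one measure is enough, if the smooth cost is chosen suitably (Theorem 2.12).

### 1.4 Outline of the work

In Chapter 2, I build the example from a graph in the plane and an infinite packing problem, and then discuss where its ingredients come from. In Chapter 3, I prove the criterion for two measures. Chapter 4 is a summary.

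## 2 Three measures

### 2.1 Settings and notations

- For $\nu^0,\nu^1\in\mathcal P^n$ and $t\in[0,1]$, let $\nu^t=(1-t)\nu^0+t\nu^1$.
- A tuple in $\mathcal P^n$ is *smooth* if its components have non-negative $C^\infty$ densities with respect to Lebesgue measure.
- $\mathcal S_n$ is the set of $(\mu,\nu)\in\mathcal P^n\times\mathcal P^n$ such that $\mu$ is non-atomic and $\mathcal T(\mu,\nu)\ne\emptyset$.

### 2.2 Statement of the theorem

**Theorem 2.1.** *For $A\subset[0,1]$ the following are equivalent:*

1. *$A$ is analytic.*
2. *There are smooth $\mu,\nu^0,\nu^1\in\mathcal P^3$ such that $\mu\succ\nu^t$ for all $t\in[0,1]$ and*
$$A=\{t\in[0,1];\ \mathcal T(\mu,\nu^t)\neq\emptyset\}.$$

**Corollary 2.2.** *For every $n\ge3$, the set $\mathcal S_n$ is complete analytic.*

**Remark 2.3.** If $A$ is not Borel, it differs from every Borel set by uncountably many points. Hence, on the corresponding segment, every Borel sufficient condition misses uncountably many targets that admit a map. Every Borel necessary condition accepts uncountably many targets that do not.

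The idea of the proof is as follows. Two of the three measures force every map to move mass along the edges of a planar graph. The remaining measure turns the map into a packing of weighted items into bins. A packing encodes a sequence of 2-colorings of the edges, and this sequence cannot stabilize almost everywhere. The indices at which it changes certify that $t\in A$.

### 2.3 A graph in the plane

Fix an irrational $\theta\in(0,1)$. Let $\Omega=(0,1)\setminus\frac12(\mathbb Z+\theta\mathbb Z)$, and let $E=\Omega\times\{1,-1\}$ be the set of *edges*.

To $e=(u,s)$ we attach an interval containing $u$. It is $(0,1)$ if $s=1$, and one of $(0,\theta)$, $(\theta,1)$ if $s=-1$. Let $o$ be its center, $h$ its half-length, and $\rho=|u-o|\in(0,h)$. The edge $e$ joins its *foot* $p(e)$ to its *apex* $q(e)$, and it carries a marked point $\zeta(e)$:

$$p(e)=(u,0),\qquad q(e)=(o,s\rho),\qquad \zeta(e)=\frac{100\,p(e)+q(e)}{101}.$$

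The edges thus form three families of nested arches, one above the horizontal axis and two below it. Let $V$ be the set of *vertices*, that is, of feet and apexes. Every vertex belongs to exactly two edges: $(u,s)$ shares its foot with $(u,-s)$ and its apex with $(2o-u,s)$.

We give $E$ the Lebesgue measure in $u$. The set $V$ lies on four segments, and we give it the length measure. Both $p$ and $q$ are isometries on each of the six half-intervals that make up $E$. Hence for every $H\geq0$,

$$\int_V\sum_{e\ni v}H(v,e)\,dv=\int_E\big[H(p(e),e)+H(q(e),e)\big]\,de. \tag{1}$$

A coloring $\chi:E\to\{0,1\}$ is *proper at* a vertex if it gives different colors to the two edges there.

**Lemma 2.4.**

1. *No Borel coloring is proper at almost every vertex.*
2. *For each $k\in\mathbb N$ there is a Borel coloring $\chi_k$ that is proper at all vertices, except possibly the feet $(u,0)$ with $u<1/k$.*

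*Proof.* With addition modulo 1, the following edges are consecutive:

$$(u,1),\quad(1-u,1),\quad(1-u,-1),\quad(u+\theta,-1),\quad(u+\theta,1).$$

1. Such a coloring would satisfy $\chi(u+\theta,1)=\chi(u,1)$ almost everywhere. The rotation is ergodic, so $\chi(\cdot,1)$ would be almost everywhere constant. This contradicts $\chi(u,1)\ne\chi(1-u,1)$.

2. The connected component of the foot $(u,0)$ is a two-sided infinite path that passes through the feet $(u+j\theta,0)$, $j\in\mathbb Z$, in order. Both half-orbits of $u$ are dense. Cutting the graph at the feet with $u<1/k$ therefore leaves only finite paths. Color each of them alternately, starting with $0$ at its lexicographically smaller end edge. This rule is Borel. ∎

For $e=(u,s)$ define an affine function on $\mathbb R^2$ by

$$\ell_e(w_1,w_2)=2uw_1-u^2+(1-2h+2\rho)\,s\,w_2 ,$$

and let $g=\sup_{e\in E}\ell_e$. The coefficients are bounded, so $g$ is finite and continuous.

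**Lemma 2.5.** *For every $e'\in E$, $g=\ell_{e'}$ on the segment $[p(e'),q(e')]$. Moreover, for $e\in E$ the function $g-\ell_e$ vanishes*

- *at $p(e')$ iff $p(e)=p(e')$,*
- *at $q(e')$ iff $q(e)=q(e')$,*
- *at $\zeta(e')$ iff $e=e'$.*

*Proof.* Mark the data of $e'$ with primes. At $p(e')$ we have $\ell_{e'}-\ell_e=(u-u')^2$. At $q(e')$ the difference $\ell_{e'}-\ell_e$ equals

$$\Delta=(o'-u)^2+\rho'^2+(1-2h')\rho'-(1-2h+2\rho)ss'\rho' .$$

*Case 1.* $s\ne s'$. Since $h,h'\le\frac12$, we get $\Delta\ge\rho'^2>0$.

*Case 2.* $s=s'$ and the intervals differ. Then $|o'-u|>h'$ and $\rho<h$, so $\Delta>(h'-\rho')^2>0$.

*Case 3.* $s=s'$ and the intervals coincide. Then $\Delta=(\rho-\rho')^2$, which vanishes iff $q(e)=q(e')$.

So the affine function $\ell_{e'}-\ell_e$ is non-negative on $[p(e'),q(e')]$. It vanishes at the interior point $\zeta(e')$ iff it vanishes at both ends, that is, iff $e=e'$. ∎

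### 2.4 A packing problem

Fix an analytic set $A\subset[0,1]$. Let $\omega_1,\omega_2,\dots$ list the finite sequences of natural numbers without repetition. Two indices $k,l$ are *compatible* if one of $\omega_k,\omega_l$ extends the other.

If $A\neq\emptyset$, write $A=f(\mathbb N^{\mathbb N})$ with $f$ continuous, and put

$$F_k=\{f(\omega);\ \omega\text{ extends }\omega_k\}.$$

If $A=\emptyset$, put $F_k=\emptyset$.

**Claim 2.6.**

1. *If $t\in A$, there is an infinite set $K$ of pairwise compatible indices with $t\in F_k$ for all $k\in K$.*
2. *If $K$ is an infinite set of pairwise compatible indices and $\operatorname{dist}(t,F_k)\to0$ along $K$, then $t\in A$.*

*Proof.* For part 1, write $t=f(\omega)$ and take the initial segments of $\omega$. In part 2 the set $A$ is non-empty, and the $\omega_k$, $k\in K$, are initial segments of a single $\omega$ with lengths tending to infinity. By continuity the sets $F_k$ shrink to $f(\omega)$, so $t=f(\omega)$. ∎

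**The equations.** We list equations in *stages* $k=1,2,\dots$. Stage $k$ consists of the following, in this order:

$$\begin{array}{lll}
\text{(E1)}& \xi_k+P_k=2,&\\
\text{(E2)}& \xi_k+Q_k=2,&\\
\text{(E3)}& \xi_{k-1}+\xi_k+z_{k-1}+2r=2&\text{if }k\ge2,\\
\text{(E4)}& z_l+z_{k-1}+r=1&\text{for each }l<k-1\text{ incompatible with }k-1,\\
\text{(E5)}& z_k+2r+3r'=3.&
\end{array}$$

Here $P_k,Q_k\in\{0,\dots,10\}$, and all other unknowns are *binary*. The letters $r,r'$ stand for new unknowns in each equation. Equations (E3)–(E5) can be solved for these, and then uniquely, iff

$$z_k=|\xi_{k+1}-\xi_k|\ \text{ for all }k,\quad\text{and the indices with }z_k=1\text{ are pairwise compatible.} \tag{2}$$

**The units.** Put

$$N_k=100^k,\quad M_k=100^{6k+8},\quad \sigma_1=1,\quad\sigma_{k+1}=\sigma_k/M_k^2,\quad \delta_k=100^{6k+1}\sigma_k .$$

Stage $k$ has at most $k+1$ equations of types (E1)–(E4). They receive, in order, the *units* $\delta_k,\delta_k/100,\delta_k/100^2,\dots$, all of which are at least $100N_k^5\sigma_k$. Equation (E5) receives the unit $N_k^2\sigma_k$.

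Number all the equations consecutively by $d\in\mathbb N$. Let $\varepsilon_d$ be the unit of equation $d$, and $b_d$ its right-hand side.

**The items.** For each $k$, the vertices carry the following weighted items of stage $k$.

- A foot $(u,0)$ with $u\ge1/k$ carries four items, of weights $\delta_k,2\delta_k,3\delta_k,4\delta_k$.
- A foot with $u<1/k$ carries ten items of weight $\delta_k$.
- An apex carries four items, of weights $1,2,3,4$ times $\delta_k/100$.

Every edge carries a copy of the following list.

- One item for each binary unknown. Its weight is $\sum_d a_d\varepsilon_d$, where $a_d$ is the coefficient of the unknown in equation $d$. Its stage is the first stage in which the unknown occurs. The item of $z_k$ is called the $k$-th *key*.
- For each $k$ and $0\le i<N_k$, a *probe* of stage $k$. If $[i/N_k,(i+1)/N_k]$ meets $F_k$, the probe is *heavy* and weighs $(N_k^3+N_k^2+i)\sigma_k$. Otherwise it is *light* and weighs $(N_k^3+i)\sigma_k$.
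- For each $k$, $k$ *kits* of *fillers* of stage $k$. A kit has $4M_k$ items of weight $M_k\sigma_{k+1}$ and $M_k-1$ items of weight $(M_k+1)\sigma_{k+1}$. It weighs less than $5\sigma_k$.

The items *available* to an edge $e$ are those carried by $e$, $p(e)$ and $q(e)$.

We sort the probes and fillers of an edge into groups $G_d$. If equation $d$ is (E5) of stage $k$, then $G_{d-1}$ consists of the probes of stage $k$, and $G_d$ of the fillers of stage $k$. All other groups are empty. The probes of stage $k$ weigh at most $2N_k^4\sigma_k$ together, and $M_k\sigma_{k+1}=100\delta_{k+1}$. Hence, for all $d$,

$$\varepsilon_{d+1}\le\frac{\varepsilon_d}{100},\qquad \operatorname{weight}(G_d)\le\frac{\varepsilon_d}{100},\qquad\text{each item of }G_d\text{ weighs at least }100\,\varepsilon_{d+1}. \tag{3}$$

A set $I$ of items available to $e$ assigns values to the unknowns. A binary unknown equals $1$ iff its item is in $I$. The numbers $P_k\delta_k$ and $Q_k\delta_k/100$ are the total weights of the foot items and the apex items of stage $k$ in $I$. Let $L_d\in\{0,\dots,11\}$ be the resulting left-hand side of equation $d$, and let $R_d$ be the weight of $I\cap G_d$. Then

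$$\operatorname{weight}(I)=\sum_d(L_d\varepsilon_d+R_d). \tag{4}$$

By (3), the terms of (4) that belong to stages after $k$ add up to less than $12\delta_{k+1}<\sigma_k$. In particular, the weight of the $k$-th key lies between $N_k^2\sigma_k$ and $(N_k^2+1)\sigma_k$.

**The bins.** Let $W_P$, $W_Q$, $W_E$ be the total weights carried by a foot, an apex and an edge. They are finite constants, and $W_P=100W_Q$. Put $W=W_E+\frac12(W_P+W_Q)$. For $t\in[0,1]$, every edge has

- a *main bin* of capacity $B=\sum_d b_d\varepsilon_d$,
- for each $k$, a *test bin* of capacity $\tau_k(t)=(N_k^3+N_k^2+3+N_kt)\sigma_k$,
- a *spare bin* of capacity $W-B-\sum_k\tau_k(t)$.

The last capacity is positive. Indeed, the probes of stage $k$ together weigh more than $\tau_k(t)$. Equations (E1)–(E5) contribute $6,6,5,3,6$ of their units to $W$, and only $2,2,2,1,3$ to $B$. All capacities are affine in $t$.

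**Lemma 2.7.** *A set $I$ of available items has weight $B$ iff it contains no probes or fillers and solves all the equations.*

*Proof.* Sufficiency follows from (4). Conversely, let $I$ have weight $B$, and assume inductively that $L_j=b_j$ and $R_j=0$ for $j<d$. By (3) and (4),

$$|L_d-b_d|\,\varepsilon_d\le 11\sum_{j>d}\varepsilon_j+\sum_{j\ge d}R_j\le\frac{12}{99}\,\varepsilon_d ,$$

so $L_d=b_d$. Then $R_d\le\sum_{j>d}b_j\varepsilon_j<100\,\varepsilon_{d+1}$, so $R_d=0$ by (3). ∎

**Lemma 2.8.** *Let $t\in[0,1]$ and $k\in\mathbb N$.*

1. *If a set of available items has weight $\tau_k(t)$ and omits the $k$-th key, then $\operatorname{dist}(t,F_k)\le 6k/N_k$.*
2. *There is a set of weight $\tau_k(t)$ that consists of one probe of stage $k$, fillers from the $k$-th kits of the stages $j\ge k$, and possibly the $k$-th key. If $t\in F_k$, it omits the key.*

*Proof.* Write $N=N_k$.

1. We measure weights in multiples of $\sigma_k$. The set weighs $N^3+N^2+3+Nt$, which is less than $N^3+2N^2$. Items of earlier stages, and items that contribute to (E1)–(E4) of stage $k$, weigh at least $100N^5$, so they are excluded. The remaining candidates are the probes of stage $k$, two items of weights $2N^2$ and $3N^2$ from (E5), and smaller items of total weight less than $5k+1$.

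   Two probes are too heavy, and $5N^2+5k+1<N^3$. So the set contains exactly one probe, with index $i$ say, and neither of the two items from (E5). The probe is heavy, because $N+5k+1<N^2$. Therefore $0\le 3+Nt-i\le5k+1$, and so $|t-i/N|\le5k/N$. Since $[i/N,(i+1)/N]$ meets $F_k$, the bound follows.

2. Choose $i$ with $t\in[i/N,(i+1)/N]$. Take probe $i$, and add the key if the probe is light. This cannot happen when $t\in F_k$. The weight still missing lies in $[2\sigma_k,4\sigma_k]$.

   Suppose that the missing weight $R$ lies in $[2\sigma_j,4\sigma_j]$, and write $M=M_j$. The integer $\lfloor R/\sigma_{j+1}\rfloor-2$ lies in $[M^2,4M^2]$, so it equals
   $$aM+b=(a-b)M+b(M+1)\qquad\text{with }0\le b<M\le a\le4M .$$
   Take $a-b$ fillers of the first kind and $b$ of the second from the $k$-th kit of stage $j$. The missing weight is now in $[2\sigma_{j+1},3\sigma_{j+1}]$. Doing this for $j=k,k+1,\dots$ gives exactly $\tau_k(t)$. ∎

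### 2.5 Proof of the theorem

Let $X$ be the set of all items at all vertices and edges. It is a countable disjoint union of copies of Borel subsets of $V$ and $E$. Give it the measure $m=\text{weight}\times\text{length}$. Let $\eta(x)\in\mathbb R^2$ be the position of the item $x$: the vertex that carries it, or $\zeta(e)$ if it is carried by the edge $e$.

Let $Y$ be the set of all bins of all edges, with the measure $m^t=\text{capacity}\times\text{length}$. Write $e(y)$ for the edge of the bin $y$, and $\zeta(y)=\zeta(e(y))$. Define $\mathbb R^3$-valued measures by

$$\hat\mu=(1,\eta)\,m,\qquad\hat\nu^t=(1,\zeta)\,m^t .$$

A map $T:X\to Y$ is *local* if almost every item $x$ is available to $e(Tx)$. After a change on a null set we may assume this for every $x$. By (1), the density of $T_\#\hat\mu$ at a bin $y$, with respect to length, is then

$$\sum_{x\in T^{-1}(y)}\operatorname{weight}(x)\,(1,\eta(x)). \tag{5}$$

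**Proposition 2.9.** *For every $t$ we have $\hat\mu\succ\hat\nu^t$, and every $T\in\mathcal T(\hat\mu,\hat\nu^t)$ is local.*

*Proof.* Let an edge item stay with its edge, and let a vertex item choose one of its two edges with probability $\frac12$. By (1), the edge $e$ receives the weights $W_P/2$, $W_Q/2$ and $W_E$ from the points $p(e)$, $q(e)$ and $\zeta(e)$. Their sum is $W$ and their barycenter is $\zeta(e)$. Now choose a bin of $e$ with probability proportional to its capacity. This kernel sends $\hat\mu$ to $\hat\nu^t$.

Since $g=\ell_e$ along $e$, the same computation gives

$$\int_X g(\eta)\,dm=W\int_E\ell_e(\zeta(e))\,de .$$

Let $T_\#\hat\mu=\hat\nu^t$. As $\ell_e(w)$ is a linear function of $(1,w)$,

$$\int_X\ell_{e(Tx)}(\eta(x))\,dm(x)=\int_Y\ell_{e(y)}(\zeta(y))\,dm^t(y)=W\int_E\ell_e(\zeta(e))\,de .$$

So the non-negative function $(g-\ell_{e(Tx)})(\eta(x))$ vanishes almost everywhere. By Lemma 2.5, $T$ is local. ∎

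**Proposition 2.10.**

1. *If there is a local map with $T_\#m=m^t$, then $t\in A$.*
2. *If $t\in A$, there is a local map with $T_\#\hat\mu=\hat\nu^t$.*

*Proof.*

1. By (5), on almost every edge all bins are filled exactly. The content of the main bin defines Borel functions $\xi_k(e)$ and $z_k(e)$. By Lemma 2.7 it solves the equations for almost every $e$, so (2) holds.

   Consider a vertex with four items of stage $k$, whose two edges $e,e'$ both have exactly filled bins. By (E1) or (E2), the two main bins take $2-\xi_k(e)$ and $2-\xi_k(e')$ units from the items $1,2,3,4$. There is only one way to make $1$ from these items, and only one way to make $2$. Thus $\xi_k(e)\ne\xi_k(e')$.

   Every vertex has four items of stage $k$ once $k$ is large. If the sequence $\xi_k(e)$ were eventually constant for almost every $e$, its limit would be a Borel coloring that is proper at almost every vertex. Lemma 2.4 forbids this.

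   Hence there is an edge $e$, with all bins filled exactly, for which $K=\{k;\ z_k(e)=1\}$ is infinite. Its members are pairwise compatible by (2). For $k\in K$ the $k$-th key lies in the main bin, so it is missing from the $k$-th test bin. Lemma 2.8 gives $\operatorname{dist}(t,F_k)\le6k/100^k$, and Claim 2.6 gives $t\in A$.

2. Take $K=\{k_1<k_2<\dots\}$ from Claim 2.6, and let $k_0=0$. Using the colorings of Lemma 2.4, put
   $$\xi_k=\chi_{k_j}\ \ (k_{j-1}<k\le k_j),\qquad z_k=|\xi_{k+1}-\xi_k|,\qquad P_k=Q_k=2-\xi_k .$$
   Then $z_k=0$ for $k\notin K$, so (2) holds on every edge. This determines a solution of all the equations that is Borel in $e$. Put the items of the binary unknowns with value $1$ into the main bin.

   For each $k$ and each of its edges $e$, let a vertex give $2-\xi_k(e)$ units of stage $k$ to the main bin of $e$, and $3+\xi_k(e)$ units to the spare bin. With ten unit items this is always possible. With four items, $\xi_k$ is proper at the vertex because $1/k_j\le1/k$. One edge then takes the items $1,4$ and the other takes $2,3$.

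   Fill the test bins by Lemma 2.8, in the same way on every edge. The sets used for different $k$ are disjoint. The $k$-th key is used only if $t\notin F_k$, and in that case $k\notin K$, so the key is not in the main bin. Put all remaining edge items into the spare bin.

   The main bin and the test bins are filled exactly. So is the spare bin, since the edge receives total weight $W$. In every bin, the weight taken from the foot is $100$ times the weight taken from the apex, so the barycenter of its content is $\zeta(e)$. By (5), $T_\#\hat\mu=\hat\nu^t$. ∎

*Proof.* (of Theorem 2.1)

$1\Rightarrow2$: By Propositions 2.9 and 2.10, $\hat\mu\succ\hat\nu^t$ for all $t$, and $\mathcal T(\hat\mu,\hat\nu^t)\neq\emptyset$ iff $t\in A$. It remains to move these measures to $[0,1]$.

Up to a countable set, $X$ is a disjoint union of *layers*. A layer is an open interval on which $m$ has constant density and $\eta$ is affine. There are at most $C^k$ layers of stage $k$, for an absolute constant $C$. Each has mass at most $12\delta_k\le C^k100^{-k(k-1)}$. If we list the layers by increasing stage, their masses therefore satisfy $m_j=O(j^{-r})$ for every $r$.

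Parametrize each layer affinely by $(0,1)$. Choose $\varphi\in C^\infty(\mathbb R)$ with integral $1$ that is positive on $(0,1)$ and zero elsewhere, and let $\Phi(x)=\int_0^x\varphi$. Let $a_j$ be the increasing affine map taking $J_j=(\frac1{j+1},\frac1j)$ onto $(0,1)$. Identify $x\in J_j$ with the point $\Phi(a_j(x))$ of layer $j$. Then $\hat\mu$ has the Lebesgue density

$$\sum_j j(j+1)\,m_j\,\varphi(a_j(x))\,\big(1,\ \eta_j(\Phi(a_j(x)))\big),$$

where the $\eta_j$ are affine with uniformly bounded coefficients. The $C^r$ norm of term $j$ is $O(m_jj^{2r+2})$, so the sum is $C^\infty$.

The same procedure applies to $Y$, with six layers for each bin, since $\tau_k(t)\le\delta_k$. The identification does not depend on $t$, so $\hat\nu^t$ remains affine in $t$.

Finally, apply the invertible linear map $(w_0,w_1,w_2)\mapsto(w_0,w_0+w_1,w_0+w_2)$ to the values of all the measures. The coordinates of $\eta$ and $\zeta$ are at least $-\frac12$, so all components become non-negative and non-zero. Divide each component by its total mass, which is the same for the source and for every target. These operations affect neither $\succ$ nor $\mathcal T$, and they produce the required $\mu,\nu^0,\nu^1$.

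$2\Rightarrow1$: Consider the tuples $(\pi_1,\dots,\pi_n)$ of probability measures on $[0,1]^2$ with

$$\inf_{\psi\in C([0,1])}\ \sum_i\int|y-\psi(x)|\,d\pi_i(x,y)=0 .$$

The infimum is upper semicontinuous in the tuple, so these tuples form a Borel set. They are exactly the tuples concentrated on the graph of one map. Indeed, a minimizing sequence is Cauchy in $L^1$ of the sum of the first marginals, and its limit is such a map. The converse holds because continuous functions are dense in $L^1$.

Taking marginals is continuous, so $\{(\mu,\nu);\ \mathcal T(\mu,\nu)\ne\emptyset\}$ is analytic. So is its preimage under $t\mapsto(\mu,\nu^t)$. ∎

*Proof.* (of Corollary 2.2) Being non-atomic is a Borel condition, so $\mathcal S_n$ is analytic by the last argument. An analytic subset $A$ of the Cantor set is the preimage of $\mathcal S_3$ under the restriction of $t\mapsto(\mu,\nu^t)$ to the Cantor set. For $n>3$, repeat a component. ∎

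**Remark 2.11.** Several results in [10] assume that $d\mu/d|\mu|$ and $d\nu/d|\nu|$ are continuous on compact metric spaces. The example has a version of this kind. Embed the source space in $[0,1]\times\mathbb R^3$ by $x\mapsto(x,\frac{d\mu}{d|\mu|}(x))$ and take the closure. Do the same for the target, where $d\nu^t/d|\nu^t|$ does not depend on $t$. Both densities become coordinate projections.

### 2.6 Optimal maps in the scalar case

For a non-atomic source and a continuous cost on $[0,1]^2$, the infimum of Monge equals the minimum of Kantorovich [17]. The same construction describes how irregular the attainment of this infimum can be.

**Theorem 2.12.** *For every analytic $A\subset[0,1]$ there are smooth $\mu,\nu^0,\nu^1\in\mathcal P$ and a non-negative $c\in C^\infty([0,1]^2)$ such that the minimal cost of a plan from $\mu$ to $\nu^t$ is $0$ for every $t$, and it is attained by a map iff $t\in A$.*

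*Proof.* Let $\mu$ and $\nu^t$ be $m$ and $m^t$, normalized and moved to $[0,1]$ as above. Let $O=\bigcup_jJ_j$, an open set of full measure. The function $(g-\ell_{e(y)})(\eta(x))$ extends continuously to $O\times O$. Its zero set $\Gamma$ therefore satisfies $\overline\Gamma\cap(O\times O)=\Gamma$.

Every closed subset of $\mathbb R^2$ is the zero set of a non-negative smooth function. Let $c$ be such a function for $\overline\Gamma$. By Lemma 2.5, the kernel in Proposition 2.9 has cost zero, and a map from $\mu$ to $\nu^t$ has cost zero iff it is local. Now apply Proposition 2.10. ∎

### 2.7 Related theorems

Several ingredients of the construction have a history.

- Part 1 of Lemma 2.4 is the obstruction that Laczkovich [14] used to exclude measurable matchings. Irrational rotations also appear in a counterexample of Ambrosio and Pratelli [1] in scalar transport.
- Confining a martingale coupling to the sets on which a convex function is affine is a standard device in martingale transport; see [4, 9].
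- Writing many equations in the digits of one subset sum goes back to Karp [12]. The fillers are related to the series of Guthrie and Nymann [11], whose subsums contain intervals although infinitely many terms exceed their tails.
- The source of the complexity is the one in Hurewicz's theorem (Section 27 in [13]): it is a complete analytic question whether a compact set of binary sequences has a member that is not eventually constant.

Non-Borel existence problems are also known for conjugacy of ergodic transformations [8] and for finite colorings of Borel graphs [19]. In those problems the dynamics or the graph is part of the data. In Theorem 2.1 the only data are the marginals, and the graph has to be forced by them.

## 3 Two measures

In this chapter, I show that $\mathcal S_2$ is Borel by describing it explicitly. The first step is the decomposition of martingale couplings on the line due to Beiglböck and Juillet [2], of which I reprove the part that is needed.

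### 3.1 Settings and notations

Let $\mu,\nu\in\mathcal P^2$. The letters $m,\eta,\zeta$ now have the following meaning.

- $m=\frac12|\mu|$ and $m'=\frac12|\nu|$.
- $\eta=d\mu_1/d|\mu|$ and $\zeta=d\nu_1/d|\nu|$. Both take values in $[0,1]$.
- $\alpha=\eta_\#m$ and $\beta=\zeta_\#m'$.
- $m_r$ and $m'_r$ are the conditional measures of $m$ given $\eta=r$ and of $m'$ given $\zeta=r$.
- $D(r)=\int|s-r|\,d\alpha(s)-\int|s-r|\,d\beta(s)$ for $r\in[0,1]$. It is continuous, and $D(0)=D(1)=0$.
- $U=\{D>0\}$ and $Z=\{r;\ D(r)=0,\ \alpha(\{r\})=0\}$.

For two measures, Blackwell's theorem [3] says that $\mu\succ\nu$ iff $D\ge0$. This holds for any two pairs of finite non-negative measures with the same total vector mass.

**Definition 3.1.** For $p\in\mathcal P$, let $a_1(p)\ge a_2(p)\ge\dots$ be the masses of its atoms, padded with zeros. We say that $p$ *fits into* $q\in\mathcal P$ if there is $\phi:\mathbb N\to\mathbb N$ with

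$$\sum_{i:\,\phi(i)=j}a_i(p)\le a_j(q)\quad\text{for all }j .$$

### 3.2 Statement of the theorem

**Theorem 3.2.** *Let $\mu,\nu\in\mathcal P^2$ with $\mu$ non-atomic. Then $\mathcal T(\mu,\nu)\ne\emptyset$ iff*

1. *$D\ge0$, and*
2. *$m_r$ fits into $m'_r$ for $\alpha$-almost every $r\in Z$.*

*Moreover, the set $\mathcal S_2$ is Borel.*

By Lemma 3.3 below, condition 1 implies $\alpha|_Z=\beta|_Z$. Condition 2 then does not depend on the choice of the conditional measures.

### 3.3 Preliminary lemmas

**Lemma 3.3.** *Let a kernel send $\mu$ to $\nu$, and let $\pi$ be the coupling of $m$ and $m'$ that it induces. Then $\pi$-almost surely $\eta(x)=\zeta(y)$ whenever one of these two numbers lies in $Z$. In particular, $\alpha|_Z=\beta|_Z$.*

*Proof.* Under $\pi$ we have $\mathbb E[\eta\mid y]=\zeta$. If $D(r)=0$, then

$$\mathbb E|\eta-r|=\mathbb E|\zeta-r|=\mathbb E\big[\operatorname{sgn}(\zeta-r)(\eta-r)\big],$$

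where $\operatorname{sgn}0=0$. Hence $|\eta-r|=\operatorname{sgn}(\zeta-r)(\eta-r)$ almost surely. So almost surely $r$ does not lie strictly between $\eta$ and $\zeta$, and $\zeta=r$ implies $\eta=r$. The latter gives $\beta(\{r\})\le\alpha(\{r\})$.

Apply this to a countable dense subset of $\{D=0\}$. Almost surely the open interval between $\eta$ and $\zeta$ is contained in $U$. If $\eta\ne\zeta$ and one of them lies in $Z$, it must be an endpoint of a component of $U$. There are countably many such endpoints, and those in $Z$ are null for both $\alpha$ and $\beta$. ∎

The first half of the next proof is the extreme point argument of Lindenstrauss [15] for the partition theorem of [5, 6].

**Lemma 3.4.** *Let $\mu\succ\kappa\succ\nu$ be non-negative vector measures on $[0,1]$, with $\mu$ non-atomic and $\kappa$ concentrated on a countable set. Then $\mathcal T(\mu,\nu)\ne\emptyset$.*

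*Proof.* Let $\kappa^j$ be the vector masses of the atoms of $\kappa$. Consider the sequences $(g_j)$ in $L^\infty(|\mu|)$ with $g_j\ge0$, $\sum_jg_j\le1$ and $\int g_j\,d\mu=\kappa^j$. They form a non-empty convex set that is compact in the product of the weak* topologies. Comparing total masses shows that $\sum_jg_j=1$ almost everywhere.

Take an extreme point. If it does not consist of indicator functions, there are $j\ne k$, $\varepsilon>0$ and a set of positive measure on which $g_j,g_k>\varepsilon$. Since $\mu$ is non-atomic, this set supports a non-zero $\psi$ with $|\psi|\le\varepsilon$ and $\int\psi\,d\mu=0$. The perturbations $(g_j\pm\psi,\ g_k\mp\psi)$ contradict extremality. So there is a partition $(A_j)$ with $\mu(A_j)=\kappa^j$.

By Lyapunov's convexity theorem, each set can be split into two parts of equal vector mass. Repeated halving gives maps $S_j:A_j\to[0,1]$ that send $\mu|_{A_j}$ to $\kappa^j$ times Lebesgue measure. Since $\kappa\succ\nu$, we can write $\nu=\sum_j\kappa^jq_j$ with $q_j\in\mathcal P$. On $A_j$, compose $S_j$ with the quantile function of $q_j$. ∎

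**Lemma 3.5.** *$p$ fits into $q$ iff $q$ is an image of $p$. The set of such pairs is Borel, and on it one can choose maps $S(p,q,\cdot)$ that send $p$ to $q$ and are jointly Borel.*

*Proof.* A map sends atoms into atoms, so fitting is necessary.

The set $\{(p,x);\ p(\{x\})>0\}$ is Borel and has countable sections. By the Lusin–Novikov theorem (Theorem 18.10 in [13]) it is a countable union of Borel graphs. Hence the masses and positions of the atoms, ordered by decreasing mass and then by position, are Borel functions of $p$.

Consider the finite sequences $(\phi(1),\dots,\phi(N))$ that satisfy the inequalities of Definition 3.1 and have $\phi(i)=1$ whenever $a_i(p)=0$. They form a tree, which is finitely branching because $a_j(q)\le1/j$. By König's lemma, a node lies on an infinite branch iff it has extensions of every greater length. This is a Borel condition on $(p,q)$. So fitting is Borel, and so is the leftmost infinite branch $\phi$.

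Send atom $i$ of $p$ to atom $\phi(i)$ of $q$. What remains of $q$ is a non-negative measure with the same mass as the non-atomic part of $p$. Transport that part onto it by the monotone rearrangement, which is Borel in all its arguments. ∎

### 3.4 Proof of the theorem

*Proof.* (of Theorem 3.2)

**Necessity.** Let $T\in\mathcal T(\mu,\nu)$. Then $\mu\succ\nu$, so $D\ge0$. By Lemma 3.3, for $C\subset Z$ the sets $\eta^{-1}(C)$ and $T^{-1}(\zeta^{-1}(C))$ agree up to an $m$-null set. Thus for every Borel set $B$,

$$\int_C m_r(T^{-1}B)\,d\alpha(r)=m'(B\cap\zeta^{-1}C)=\int_Cm'_r(B)\,d\alpha(r).$$

Letting $B$ run over a countable generating algebra gives $T_\#m_r=m'_r$ for $\alpha$-almost every $r\in Z$. Condition 2 follows from Lemma 3.5.

**Sufficiency.** Let $X_0=\eta^{-1}(Z)$ and $Y_0=\zeta^{-1}(Z)$, and let $X_1,Y_1$ be their complements. Since $D\ge0$, Lemma 3.3 gives $\alpha|_Z=\beta|_Z$. The map $x\mapsto S(m_{\eta(x)},m'_{\eta(x)},x)$ sends $\mu|_{X_0}$ to

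$$\int_Z(2r,\,2-2r)\,m'_r\,d\alpha(r)=\nu|_{Y_0}.$$

The measures $\mu|_{X_1}$ and $\nu|_{Y_1}$ have equal total vector mass, and their function $D$ is the original one. The measure $\beta|_{Z^c}$ is concentrated on $U$ together with the countable set of atoms of $\alpha$.

Partition $U$ into the maximal dyadic intervals $J=[a,b)$ that satisfy $b-a\le\inf_JD$. Obtain $\gamma$ from $\beta|_{Z^c}$ by replacing each $\beta|_J$ with the measure on $\{a,b\}$ that has the same mass and barycenter. One such replacement leaves the integral of $|s-r|$ unchanged for $r\notin(a,b)$. For $r\in(a,b)$ it raises this integral by at most $b-a$. Hence

$$0\le\int|s-r|\,d\gamma(s)-\int_{Z^c}|s-r|\,d\beta(s)\le D(r)\quad\text{for all }r .$$

The vector measure $\kappa=(2s,2-2s)\gamma$ is concentrated on a countable set. Blackwell's theorem gives $\mu|_{X_1}\succ\kappa\succ\nu|_{Y_1}$, and Lemma 3.4 provides the map on $X_1$.

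**The criterion is Borel.** Choose $\eta(x)$ as the upper limit of $\mu_1(I)/|\mu|(I)$ along the dyadic intervals $I\ni x$, with $0/0=0$. Choose $m_r$ as the weak* limit of $m(\,\cdot\mid\eta\in I)$ along the dyadic intervals $I\ni r$. Where this limit is undefined, use Lebesgue measure. Do the same for $\nu$.

By martingale convergence these are valid versions, and they are jointly Borel in the measures and the point. Thus $\alpha$, $D$ and $Z$ depend on $(\mu,\nu)$ in a Borel way. Condition 1 can be checked at rational points. Condition 2 says that

$$\alpha\big(\{r\in Z;\ m_r\text{ does not fit into }m'_r\}\big)=0,$$

and by Lemma 3.5 the left-hand side is a Borel function of $(\mu,\nu)$. ∎

## 4 Conclusion

For a non-atomic source with $n$ components, the existence of a transport map behaves as follows:

- For $n=1$ a map always exists.
- For $n=2$ existence is decided by the Borel criterion of Theorem 3.2.
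- For $n\ge3$ existence is complete analytic. Along a segment of smooth targets, all dominated by one smooth source, it can follow any analytic set (Theorem 2.1). So sequential domination in Theorem 1.1 has no Borel replacement.

Two cases are not covered. The densities in Theorem 2.1 vanish on a countable set, and I do not know whether three strictly positive smooth densities on an interval can behave in the same way. Theorem 3.2 does not treat sources with atoms.
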